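# Where Approximating h⁺ Fails: An Exponential Worst Case for FF in Satellite

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2005) proved that in twelve planning benchmarks, among them Satellite and Logistics, enforced hill-climbing evaluates only polynomially many states when it is guided by the optimal relaxed plan length $h^+$. The planner FF uses the approximation $h^{FF}$ instead, and prunes its search to helpful actions. We show that the guarantee does not carry over to FF.

We give Satellite instances with $4n+1$ objects on which FF evaluates $n^{\Omega(n)}$ states, however its ties are broken, although the first relaxed plan it computes is an optimal real plan. Computing a plan that FF could return in Satellite is **NP**-hard. A lower bound of $n^{\Omega(\sqrt n)}$ holds for FF's pruned search under every heuristic that takes the union of shortest relaxed plans for the individual goals.

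We also determine what survives. Without pruning, and with ties broken by any fixed action order, enforced hill-climbing with $h^{FF}$ is polynomial in both Satellite and Logistics. With pruning, FF is polynomial in Logistics if ties follow an order on the vehicles, and superpolynomial for a certain other fixed order.

## 1. Introduction

For more than two decades, plans that ignore delete lists have been a main source of guidance in satisficing planning (Bonet & Geffner, 2001; Hoffmann & Nebel, 2001; Richter & Westphal, 2010). The standard explanation of their success is Hoffmann's (2005) taxonomy of 30 benchmark domains. In twelve of them, every solvable non-goal state is within a constant number of steps of a state with smaller $h^+$ value. Enforced hill-climbing, the search algorithm of FF, then needs only polynomially many evaluations of $h^+$.

But $h^+$ is **NP**-hard to compute (Bylander, 1994), and FF does not compute it. Hoffmann (2005, Section 5) asked what can be proved about $h^{FF}$ in the benchmarks. He named three domains where the two functions coincide, and otherwise relied on sampling (see also Hoffmann, 2001). In Logistics, the samples contained a few states in valleys, and one state that exceeded the exit distance bound for $h^+$, by one step. He expected similar samples in Satellite. He also noted that unlucky ties between vehicles can make $h^{FF}-h^+$ large. That example disappears with better tie-breaking, and it gives no bound on search effort.

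Later theory has also concerned $h^+$. Betz and Helmert (2009) classified its complexity by domain, and Hoffmann (2011) derived its topology from causal graphs. Platnick, Tomasz, Earl, Khanzadeh, and Valenzano (2025) extended the polynomial guarantee to random walks, appealing to the sampling results for the step from $h^+$ to $h^{FF}$. We know of no earlier superpolynomial lower bound for FF in any of the twelve domains, and of no polynomial upper bound for FF in Logistics.

We prove the following.

1. FF needs exponential time in Satellite in the worst case, for **every** tie-breaking. Unless **P** = **NP**, no faster implementation can reproduce its plans in polynomial time. Both statements also hold with supporters chosen by the additive heuristic.
2. Solving each goal optimally in the relaxation does not help. FF's pruned search remains superpolynomial in Satellite whenever the relaxed plan is a union of shortest relaxed plans for the individual goals.
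3. With ties broken by a fixed action order, a smaller $h^{FF}$ value is always within 13 steps in Satellite and within 4 steps in Logistics. In Satellite, therefore, helpful actions pruning turns a polynomial algorithm into an exponential one.
4. In Logistics, whether FF is polynomial depends on the tie-breaking order.
5. Greedy best-first search with $h^{FF}$ is exponential in the worst case in both domains, for every tie-breaking.

All examples use the standard operators and start with idle instruments or empty vehicles. Like the taxonomy itself, the results concern worst cases. They say nothing about the competition suites.

Section 2 gives the background. Section 3 proves core lemmas about FF's relaxed plans. Section 4 states the results and outlines the arguments, and Section 5 discusses them. Appendix A contains the full proofs of the theorems, and Appendix B describes the domains.

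## 2. Background

### 2.1 Planning Framework

A STRIPS task $(A,I,G)$ consists of actions, an initial state, and a set of goal facts. A goal is *open* in a state $s$ if it is false in $s$. A *relaxed plan* is a plan for the task with all delete lists emptied. We treat it as a set of actions, and call it *non-redundant* if no action can be omitted. The lengths of a shortest plan and of a shortest relaxed plan from $s$ are $gd(s)$ and $h^+(s)$.

We consider solvable instances of Satellite and Logistics. These have no dead ends (Hoffmann, 2005, Theorem 1). In both domains, every action adds exactly one fact.

### 2.2 Relaxed Plans in FF

Fix a state $s$. Facts in $s$ have *level* 0. The level of any other fact is one plus the minimum, over its achievers, of the largest precondition level. FF selects a *supporter* for each false fact by the following rule (Hoffmann & Nebel, 2001, Section 4).

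- **Graphplan rule.** Take an achiever whose largest precondition level is minimal. Among these, minimize the *difficulty*, which is the sum of the precondition levels.

The *additive cost* of a fact is defined like its level, with the sum over preconditions in place of the maximum. It gives a widely used variant (Keyder & Geffner, 2008; Richter & Westphal, 2010).

- **Additive rule.** Take an achiever whose preconditions have minimal total additive cost.

The relaxed plan $P(s)$ is the smallest set that contains the supporter of each open goal and of each false precondition of its own members. We set $h^{FF}(s)=|P(s)|$. FF's marking of side effects changes nothing here, since actions add only one fact. The Graphplan rule is meant unless we say otherwise.

A *tie-breaking* makes the choices that the rule leaves open. It may depend on the task and the state in any way. A *fixed order* always takes the first tied action in some linear order on $A$. In Logistics, a *vehicle order* is a fixed order that compares tied unload actions by one linear order on the vehicles.

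An action is *helpful* in $s$ if it is applicable and adds a false fact that is a goal or a precondition of an action in $P(s)$. Every applicable action in $P(s)$ is helpful.

### 2.3 Local Search Topology

The *escape depth* of a non-goal state is the length of a shortest path to a state with smaller heuristic value. Under $h^+$, this is Hoffmann's exit distance plus one. It is at most 2 in Logistics and at most 5 in Satellite (Hoffmann, 2005, Theorems 2 and 3). The *pruned escape depth* is defined in the same way, using helpful actions only.

An iteration of *enforced hill-climbing* (EHC) searches breadth-first for a state with smaller value and commits to the path found. It evaluates all states that are closer than the escape depth. Conversely, if all escape depths are at most $d$, then EHC evaluates at most $h(I)(|A|+1)^d$ states.

By *FF* we mean EHC with $h^{FF}$, restricted to helpful actions, with a restart by best-first search if EHC fails. We omit FF's two goal ordering techniques. They respond to one goal having to be destroyed for the sake of another, which happens in none of the tasks on which we analyze FF.

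*Greedy best-first search* (GBFS) uses no pruning, and always expands a generated, unexpanded state of least value.

## 3. Some Core Lemmas

### 3.1 Satellite

Let $\Gamma$ be a loop-free directed graph on $\{1,\dots,n\}$. The instance $S(\Gamma)$ has satellites $1,\dots,n$ and directions $d_1,\dots,d_n$. Satellite $j$ initially points at $d_j$. It has a single instrument, whose only calibration target is $d_j$. We say that a satellite is on, off, or calibrated when its instrument is. The goal demands two images of each $d_j$:

- *private image $j$*, in a mode that only satellite $j$ supports;
- *shared image $j$*, in a mode supported by $j$ and by every $i$ with an arc $(i,j)$.

For a set $K$ of satellites, let $\partial K$ be the set of $j\notin K$ that receive an arc from $K$.

Every plan, relaxed or not, must switch on and calibrate each satellite and take $2n$ images. No turn is needed if each satellite takes its own two images. Thus $h^+(I)=gd(I)=4n$.

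Switching off is never helpful. Available power is needed only for switching on, which $P(s)$ never does for a satellite that is already on. On a path without switch-off actions, a calibrated satellite stays on and calibrated.

Consider a state in which all calibrated satellites are on. Figure 1 describes the preconditions of an action by which satellite $i$ takes an image. There, $\delta=0$ if $i$ points in the direction of the image, and $\delta=1$ otherwise. We call a satellite *ready* if it falls in one of the first two rows.

| status of satellite $i$ | levels of (on, calibrated, pointing) | total additive cost |
|---|---|---|
| on, calibrated | $(0,0,\delta)$ | $\delta$ |
| on, uncalibrated, pointing at $d_i$ | $(0,1,\delta)$ | $1+\delta$ |
| on, uncalibrated, pointing elsewhere | $(0,2,\delta)$ | $2+\delta$ |
| off, pointing at $d_i$ | $(1,2,\delta)$ | $3+\delta$ |
| off, pointing elsewhere | $(1,2,\delta)$ | $4+\delta$ |

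*Figure 1: Preconditions of taking an image in $S(\Gamma)$.*

**Lemma 1** *Let all calibrated satellites be on in $s$, and let $K$ be the set of ready satellites. Suppose $j\in\partial K$ and shared image $j$ is open. Under either rule, $P(s)$ takes this image with a satellite other than $j$. Under the Graphplan rule, it uses a member of $K$.*

**Proof:** Some member of $K$ supports the image. Its largest precondition level is at most 1, and its cost is at most 2. Every satellite outside $K$ has largest level 2. Satellite $j$ falls in the third row with $\delta=1$, or in a later row, so its cost is at least 3. □

**Lemma 2** *The following hold in $S(\Gamma)$, under either rule and any tie-breaking.*

*(a) The state $I_K$ obtained from $I$ by switching on the satellites in $K$ is reachable by $|K|$ helpful actions, and $h^{FF}(I_K)=4n-|K|+|\partial K|$.*

*(b) Let $s$ be reached from $I$ by $t$ actions, none of them a switch-off, and let $h^{FF}(s)<4n$. Then the set $K$ of ready satellites in $s$ satisfies $1\le |K|\le t$ and $|\partial K|<t$.*

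**Proof:** (a) The private images force $P(I_K)$ to calibrate every satellite and to switch on all those outside $K$. In particular, these switch-on actions are helpful. By Figure 1, shared image $j$ is taken by a member of $K$ if $j\in\partial K$, at the price of one turn. Otherwise it is taken by $j$. So there are $2n$ images, $n$ calibrations, $n-|K|$ switch-on actions, and $|\partial K|$ turns.

(b) Each ready satellite has been switched on, so $|K|\le t$. Suppose $K$ is empty. Then nothing has been calibrated and no image has been taken. For each $j$, $P(s)$ takes two images of $d_j$, calibrates $j$, and either switches $j$ on or turns it to $d_j$. This gives $h^{FF}(s)\ge4n$, a contradiction.

Now count the path and $P(s)$ together. Between them, they switch on and calibrate every satellite and take all goal images. This accounts for $4n$ actions that are not turns.

For $j\in\partial K$, shared image $j$ is taken by some $i\ne j$. If it is taken in $P(s)$, this is Lemma 1. If it is taken on the path, the satellite taking it is calibrated and hence belongs to $K$. Since $i$ starts at $d_i$, the path or $P(s)$ contains a turn to $d_j$. Therefore
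$$t+h^{FF}(s)\ \ge\ 4n+|\partial K|,$$
and $|\partial K|<t$ follows. □

### 3.2 Logistics

A *fleet* is the set of all airplanes, or the set of trucks of one city. A package with an open goal has a unique direct route of at most three *legs*, each within one fleet. Its first leg is *carried* if the package is inside a vehicle, and *waiting* otherwise. Later legs are *future* legs.

The *ends* of a waiting or future leg are its origin and its destination, which differ. The only end of a carried leg is its destination. Future truck legs always start at the airport. When we speak of a vehicle at an end of a leg, we mean a vehicle of that leg's fleet.

**Lemma 3** *$P(s)$ assigns a vehicle to each leg. The tie-breaking chooses it from these candidates:*

- *for a carried leg, the carrier;*
- *for a waiting leg with vehicles at its origin, those vehicles;*
- *for any other leg, the vehicles at its destination, or the whole fleet if there are none.*

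*$P(s)$ consists of one unload per leg, one load per leg that is not carried, and one move $(w,x)$ for each vehicle $w$ and each end $x$ of its legs other than its current position. The helpful actions are exactly the applicable actions in $P(s)$.*

**Proof:** A vehicle reaches every other location of its fleet at level 1, by a unique move. Fleets meet only at airports and are connected as a tree. So the destination of a leg is first achieved by an unload within the leg's fleet. Unless the leg is carried, the package first enters that fleet at the origin.

For a carried leg, the preconditions of unloading from the carrier have level at most 1. Being inside any other vehicle has level at least 2.

For another leg, let $L$ be the level of the package being at the origin. Being at any other location of the fleet has level at least $L+2$. Hence being inside $w$ is supported by loading at the origin. This fact has level 1 if $L=0$ and $w$ is at the origin, and level $1+\max(L,1)$ otherwise.

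If there are vehicles of the first kind, their unload actions win on level. They tie on difficulty, as none of them is at the destination. Otherwise all vehicles tie on level, and difficulty favors those at the destination.

Finally, a fact of level 1 has exactly one applicable achiever, which is its supporter. □

**Lemma 4** *Let ties be broken by a fixed order.*

*(a) If a waiting leg has a vehicle at its origin, one helpful action lowers $h^{FF}$.*

*(b) If a carried leg has its carrier at its destination, at most two helpful actions lower $h^{FF}$.*

*(c) Suppose a waiting leg has no vehicle at its origin, and is assigned to $w$. Moving $w$ to the origin, loading, and moving $w$ back lowers $h^{FF}$. If $w$ starts at the destination, all three actions are helpful.*

**Proof:** Under a fixed order, a leg keeps its vehicle as long as its candidates are the same.

(a) Load the package into the assigned vehicle. One load disappears, and no assignment changes.

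(b) Unload the package. One unload disappears, and the package's next leg, if any, becomes waiting. If no vehicle is at that leg's origin, its candidates are unchanged and we are done. Otherwise the leg goes to a vehicle at its origin, which adds at most one move. The value has then not risen, and (a) applies.

(c) Afterwards, all vehicles have their former positions and legs. One load has disappeared and no move is new. The first action is in $P(s)$. The second is helpful because $w$ is then the only vehicle at the origin. The third is helpful if it leads to the destination. □

## 4. Two Easy Domains under $h^{FF}$

Figure 2 summarizes the results. The proofs are in Appendix A.

| | EHC, $h^+$ (Hoffmann) | EHC, $h^{FF}$, no pruning | FF | GBFS, $h^{FF}$ |
|---|---|---|---|---|
| Satellite | depth ≤ 5 | depth ≤ 13, any fixed order | **exponential**, any tie-breaking | **exponential**, any tie-breaking |
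| Logistics | depth ≤ 2 | depth ≤ 4, any fixed order | depth ≤ 4, any vehicle order; **superpolynomial**, some fixed order | **exponential**, any tie-breaking |

*Figure 2: Worst-case search effort. A constant escape depth implies polynomially many evaluations.*

### 4.1 Lower Bounds in Satellite

Let $S_n$ be $S(\Gamma)$ for the complete directed graph, with one mode for all shared images. It has $4n+1$ objects, and $O(n)$ initial and goal facts.

**Theorem 1** *Let $n\ge2$. Under either rule and any tie-breaking, $S_n$ satisfies $h^{FF}(I)=h^+(I)=gd(I)=4n$, and the pruned escape depth of $I$ is $\lfloor n/2\rfloor+1$. In its first iteration, FF evaluates at least*
$$\max\{\,2^{n-1},\ (n/2)^{\lfloor n/4\rfloor}\,\}$$
*states.*

Switching on one satellite is a correct first step. However, it puts that satellite one level ahead, so the relaxed plan gives it all the shared images. This adds $n-1$ turns and saves nothing, because the other satellites must still be prepared for their private images. The estimate jumps to $5n-2$, and each further switch-on recovers only 2. For $n=60$, the optimal plan has 240 steps and FF evaluates more than $10^{22}$ states.

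Since $S_n$ is highly symmetric, one might hope to repair FF by speeding up its breadth-first search. Unless **P** = **NP**, no repair that preserves FF's output achieves polynomial time.

**Theorem 2** *Under either rule, it is **NP**-hard to compute, for a given solvable Satellite instance, a plan that FF returns under some tie-breaking and some order of generating successors.*

By Lemma 2, the first iteration in $S(\Gamma)$ looks for a small vertex set with a small boundary. We encode Clique into this problem through edge–vertex incidence, a device familiar from vertex separation problems (see, e.g., Fomin, Golovach, & Korhonen, 2013). Hardness of predicting an algorithm's run was shown for the simplex method by Disser and Skutella (2015).

One might also hope for a better supporter rule. Let $T_n$ be $S_n$ with one further direction $e$, which replaces $d_j$ as the calibration target of each satellite $j$.

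**Theorem 3** *Let $n\ge16$ and $D=\lfloor\sqrt n/4\rfloor$. For each state $s$ of $T_n$, let $P(s)$ be any union of non-redundant relaxed plans, one for each open goal, such that*

1. *$|P(I)|=h^+(I)$, and*
2. *an open image that some switched-on, calibrated satellite supports is never planned with an uncalibrated satellite.*

*Then EHC with the heuristic $|P(s)|$, restricted to the helpful actions defined by $P$, evaluates at least $\binom nD=n^{\Omega(\sqrt n)}$ states. Both conditions hold if each of the individual plans is a shortest relaxed plan for its goal.*

Here the jump comes with the first calibration. If it happens after few iterations, many satellites are still off, and the estimate lands far above its initial value. If it happens after many iterations, EHC has already descended far below that value. In both cases a shallow search cannot recover.

### 4.2 Pruning and Tie-Breaking

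**Theorem 4** *With ties broken by any fixed order, the escape depth under $h^{FF}$ is at most 13 in Satellite and at most 4 in Logistics. Hence EHC with $h^{FF}$ and without pruning then runs in polynomial time in both domains.*

The proof makes one unit of progress and then restores all vehicles or instruments. In Satellite, this can require destroying a calibration on purpose, by switching the instrument off and on. Pruning removes these steps from $S_n$.

**Theorem 5** *With any vehicle order, the pruned escape depth in Logistics is at most 4. Hence FF with a vehicle order runs in polynomial time in Logistics.*

**Theorem 6** *For $n\ge11$, there are a Logistics instance with $O(n^2)$ objects and a fixed order such that the pruned escape depth of $I$ exceeds $n/11$, and FF evaluates at least $11^{\lfloor n/11\rfloor-1}$ states.*

Under a vehicle order, one can always choose a useful move that adds few moves to the relaxed plan. The instance of Theorem 6 instead gives each airplane its own triangle of airports. An airplane arriving at an airport takes over two sides of every other triangle through it, and each takeover costs one extra move.

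### 4.3 Best-First Search

**Theorem 7** *For any tie-breaking, GBFS with $h^{FF}$ expands $2^{\Omega(n)}$ states in $S_n$. It expands at least $2^n$ states in a Logistics instance with four packages, two airplanes, and $n+3$ cities.*

The proof uses the well-known fact that GBFS exhausts a low region before it leaves it (see, e.g., Heusner, Keller, & Helmert, 2017).

## 5. Discussion

The assumption that the search is given $h^+$ cannot be removed from Hoffmann's polynomiality result by substituting FF's own heuristic and pruning. In Satellite, the failure is not caused by dead ends, by unlucky ties, or by a poor initial estimate. It arises because supporters are chosen anew in each state, without regard to what the other goals already require. Constant escape depths do survive in our two domains under fixed orders, but the short escape routes may use actions that FF prunes.

Several questions remain. We have not classified the other ten domains of the easiest classes. We do not know whether the exponent in Theorem 3 is tight, or how FF behaves in Logistics under a random fixed order. Our lower bounds do not cover planners that add landmarks, novelty, lookahead, or random walks.

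## Appendix A. Proofs

### A.1 Lower Bounds in Satellite

**Proof:** [Theorem 1]

Lemma 2(a) with $K=\emptyset$ gives $h^{FF}(I)=4n$. For nonempty $K$, we have $|\partial K|=n-|K|$. If $t$ helpful actions reach a better state, Lemma 2(b) gives $n-t\le n-|K|<t$, so $t>n/2$. Conversely, $h^{FF}(I_K)=5n-2|K|<4n$ for $|K|=\lfloor n/2\rfloor+1$. This determines the pruned escape depth.

FF therefore evaluates every state within $\lfloor n/2\rfloor$ helpful steps of $I$. These include the states $I_K$ with $|K|\le n/2$, of which there are at least $2^{n-1}$.

For the second bound, let $k=\lfloor n/4\rfloor$ and choose distinct $y_1,\dots,y_k\in\{k+1,\dots,n\}$. For $i=1,\dots,k$, switch on satellite $i$ and then turn it to $d_{y_i}$. Just before this turn, $i$ is the only ready satellite. For shared image $y_i$ it has cost 2, while every other satellite has cost at least 3. So the turn is helpful under either rule. The choices of $y_1,\dots,y_k$ give at least $(n-2k+1)^k\ge(n/2)^k$ distinct states, each within $2k\le n/2$ steps. □

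**Proof:** [Theorem 2]

*EHC never fails in $S(\Gamma)$.* Consider a state reached by helpful actions. For each open private image $j$, switch $j$ on, turn it to $d_j$, calibrate it, and take the image, skipping steps that are not needed. Each step is in the current relaxed plan. All satellites are now on and calibrated, and each open shared image needs at most a helpful turn and a helpful image action. So a goal state is reachable by helpful actions. Hence FF's plan begins with the path of its first iteration.

*The reduction.* Let a graph $(V,E)$ and $k\ge4$ be an instance of Clique, which is **NP**-complete (Karp, 1972). Put $q=\binom k2$ and $m=|E|$. By adding disjoint edges, assume $m\ge2q$. Set
$$z=m-2q+k+1,\qquad t=z+q=m-q+k+1 .$$
The nodes of $\Gamma$ are $Z\cup E\cup V\cup W$, where $Z$ and $W$ are new sets with $|Z|=z$ and $|W|=2t$. There are arcs

- between all distinct nodes of $Z\cup E$, in both directions;
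- from each member of $E$ to its two endpoints;
- from each member of $V\cup W$ to all other nodes.

Call $K$ *good* if $1\le|K|\le t$ and $|\partial K|<t$. If a $k$-clique exists, let $K$ consist of $Z$ and the clique's edges. Then $|K|=t$ and $|\partial K|=m-q+k=t-1$.

Conversely, let $K$ be good. Since $|K|+|\partial K|<2t$, the set $K$ avoids $V\cup W$. Let $U$ be the set of endpoints of $K\cap E$, and let $r=t-|K|\ge0$. From
$$|\partial K|=z+m-|K|+|U|\le m-q+k$$
we get $|U|\le k-r$. Also, $|K\cap E|\ge|K|-z=q-r$. Thus $r\le k$ and $q-r\le\binom{k-r}2$. For $1\le r\le k$ this is impossible, because
$$q-\binom{k-r}2=\frac{r(2k-r-1)}2\ge\frac{r(k-1)}2>r .$$
So $|K|=t$, and $K$ contains $q$ edges on at most $k$ vertices. These form a $k$-clique.

*Reading off the answer.* If a $k$-clique exists, Lemma 2(a) shows that the first iteration has depth at most $t$. By Lemma 2(b), it ends in a state whose ready set is good, and so has size $t$. The first $t$ actions of FF's plan therefore switch on a good set. If no $k$-clique exists, there is no good set. Inspecting the first $t$ actions decides Clique. □

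**Proof:** [Theorem 3]

Each satellite must be switched on, turned to $e$, and calibrated, and $2n$ images must be taken. In the relaxation this suffices, so $h^+(I)=5n$. Write $h(s)=|P(s)|$. A non-redundant relaxed plan never switches on a satellite that is on. So switching off is never helpful, and calibrated satellites stay on and calibrated.

Call an iteration *early* if no satellite is calibrated in its start state. While $j$ is uncalibrated, the first action of the plan for private image $j$ is helpful. It changes the status of $j$ and of no other satellite. From the start of an early iteration, we can apply one such action to each member of any set of $D$ satellites. This gives $\binom nD$ distinct states within depth $D$. If some early iteration finds no better state within depth $D$, it evaluates all of them, and we are done.

Suppose instead that all early iterations succeed within depth $D$. Let $R$ be their number, and let $s$ be the state in which the last one ends. Then $h(s)\le5n-R$, and some satellite is calibrated in $s$.

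All calibrations and images so far occurred in the last iteration, so together they number at most $D$. Call $j$ *clean* if, in $s$, satellite $j$ is uncalibrated, shared image $j$ is open, and no calibrated satellite points at $d_j$. A calibrated satellite excludes at most two indices, and an image at most one. So at least $n-2D$ indices are clean.

For each clean $j$, $P(s)$ contains five actions:

- calibrating $j$;
- taking private image $j$;
- a turn of $j$, which must point at both $e$ and $d_j$;
- taking shared image $j$ with a calibrated satellite, by condition 2;
- turning that satellite to $d_j$.

These actions are all distinct, also across different $j$. In addition, $P(s)$ switches on every satellite that is off, and at least $n-RD$ are off. Hence
$$5(n-2D)+\max(0,\,n-RD)\ \le\ h(s)\ \le\ 5n-R .$$
This gives $R\le10D$ and $n\le R(D-1)+10D\le10D^2$, contradicting $16D^2\le n$. For the asymptotic form, note that $\binom nD\ge(n/D)^D\ge n^{D/2}$.

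Finally, suppose each individual plan is shortest. In $I$, shared image $j$ needs four actions with satellite $j$ and five with any other. The three preparatory actions are those of private image $j$, so condition 1 holds. In any state, a switched-on, calibrated satellite needs at most two actions for an image. An uncalibrated one needs a calibration, a turn, and the image action. So condition 2 holds. □

### A.2 Pruning and Tie-Breaking

**Proof:** [Theorem 4]

*Satellite.* If no image goal is open, $P(s)$ has one turn per open pointing goal. Applying one of them lowers the value.

Otherwise, let $g$ be an open image goal. Images are not preconditions, so all other false facts have the same supporters in $s\cup\{g\}$ as in $s$. Thus $h^{FF}(s\cup\{g\})<h^{FF}(s)$, and it suffices to reach $s\cup\{g\}$.

Let $i$ be the instrument used by the supporter of $g$. It has a calibration target, as does every instrument that is calibrated in $s$. Suppose $i$ is off, and let $i'$ be the instrument of the same satellite that is on, if any. Do the following, skipping steps that are not needed.

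1. Switch $i'$ off and $i$ on (2 steps).
2. Turn, calibrate $i$, turn, and take $g$ (4 steps).
3. Switch $i$ off. If $i$ was uncalibrated in $s$, switch it on and off again (3 steps).
4. Switch $i'$ on. If $i'$ was calibrated in $s$, turn and calibrate it (3 steps).
5. Turn back to the original direction (1 step).

This takes at most 13 steps. If $i$ is on in $s$, perform item 2, switch $i$ off and on if it was uncalibrated, and turn back.

*Logistics.* If some leg is waiting, apply Lemma 4(a) or (c). Otherwise some leg is carried. Move its carrier to the destination if necessary, unload, and move it back. The vehicles now have their former positions, so the count in the proof of Lemma 4(b) applies. At most one further load is needed. □

**Proof:** [Theorem 5]

By Lemma 4, we may assume:

(∗) No vehicle stands at an end of a waiting leg of its fleet, or at the destination of a leg that it carries.

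So each waiting leg is assigned to the first vehicle of its fleet. By Lemma 3, a move can change assignments only within its own fleet.

*Case 1: some fleet has a waiting leg, and that fleet consists of trucks or has no future legs.* Move its first vehicle $f$ from its position $x$ to the leg's origin $o$. This is helpful, and the move $(f,o)$ disappears. All waiting legs of the fleet stay with $f$. So do the future legs with destination $o$, since no vehicle stood there.

If no assignment changes, the only possible new move is $(f,x)$. Otherwise, future legs with destination $x$ pass to one other vehicle $u$ at $x$. The fleet then consists of trucks, and these legs all start at the airport $a\ne x$. By (∗), $f$ has no remaining leg with an end at $x$. So the only possible new move is $(u,a)$.

In both cases the value has not risen, and Lemma 4(a) lowers it in one more step.

*Case 2: no truck leg is waiting, and some airplane leg is a future leg.* The package of that leg is carried by a truck $w$ toward the airport $a$. By (∗), $w$ stands at some $x\ne a$. Move $w$ to $a$. This is helpful, and $(w,a)$ disappears.

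Only future legs with destination $x$ can change their vehicle. If they do not, the only possible new move is $(w,x)$. If they pass to another truck $u$, the only possible new moves are $(u,a)$ and $(u,x)$. So the value rises by at most 1, and it rises only if both of these moves are new.

In that event, $u$ stands at some $y\notin\{a,x\}$, and must be the first truck of the city. It had no future leg before, since $(u,a)$ is new. Hence no future leg has destination $y$. Now move $u$ to $x$, which is helpful. No assignment changes, $(u,x)$ disappears, and by (∗) no move back to $y$ is needed.

After at most two moves, then, $w$ is at $a$ and the value is at most the original one. Lemma 4(b) lowers it in at most two more steps.

*Case 3: neither case applies.* Then no truck leg is waiting, and all airplane legs are carried. If an airplane leg exists, consider the airplane fleet. Otherwise there are no future legs at all, and we consider any truck fleet that has a leg. In the chosen fleet all legs are carried. Moving a carrier to a destination is helpful and removes one move. By (∗), it adds none. □

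**Proof:** [Theorem 6]

The airports are a base $b$ and $x_i,y_i,z_i$ for $i\in\mathbb Z_n$. Each city consists of its airport and one truck. The *triangles* are the $n^2$ sets $\{x_i,y_j,z_{i+j}\}$. Every airport except $b$ lies in $n$ triangles, and two triangles share at most one airport.

Each triangle has its own airplane, initially at $b$. It also has three packages, which must travel $x_i\to y_j$, $y_j\to z_{i+j}$, and $z_{i+j}\to x_i$. For each package, the order prefers unloading from the airplane of its triangle. By Lemma 3, $h^{FF}(I)=9n^2$.

Let $s$ be reached by $t\ge1$ helpful actions, and let $O$ be the set of airports other than $b$ that hold an airplane. The first action is a flight. Helpful unloads occur only at goal locations, so no helpful flight leads to $b$. Thus $1\le|O|\le t$.

Call a triangle *intact* if its airplane has not moved and none of its packages has been loaded. At most $t$ triangles are not intact. An intact triangle contributes six loads and unloads. Its moves are as follows.

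- A side with an end in $O$ is assigned to an airplane at one of its ends, which must move to the other end. Different sides give different moves.
- A side with no end in $O$ is assigned to the triangle's own airplane, which must move from $b$ to both ends.

An intact triangle therefore contributes four moves if exactly one of its airports is in $O$, and three otherwise. No move is counted for two triangles.

Fix an airport in $O$. Of its $n$ triangles, at most $t-1$ contain another member of $O$, and at most $t$ are not intact. Hence
$$h^{FF}(s)\ \ge\ 9(n^2-t)+n-2t+1\ =\ 9n^2+n-11t+1 .$$
So no state within $k=\lfloor n/11\rfloor$ helpful steps is better than $I$.

After a helpful flight to $x_0$, any $k-1$ of the $n$ packages there can be loaded by helpful actions. FF therefore evaluates at least $\binom n{k-1}\ge11^{k-1}$ states. □

### A.3 Best-First Search

**Proof:** [Theorem 7]

*Satellite.* On any path from $I$ to the goal, consider the first state in which some satellite $i$ is on and points at $d_i$. Nothing has been calibrated yet, and $i$ is the only ready satellite. The relaxed plan takes $2n$ images and performs $n$ calibrations. It switches on or turns each $j\ne i$. By Lemma 1, it also turns $i$ to $n-1$ directions. So GBFS must expand a state of value at least $5n-2$.

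Let $J\subseteq\{2,\dots,n\}$ with $|J|\le(n-3)/2$, and obtain $s_J$ from $I$ by turning the members of $J$ to $d_1$. For $j\notin J$, shared image $j$ is assigned to a satellite already pointing at $d_j$. For $j\in J$, the relaxed plan has at most two turns to $d_j$. Thus $h^{FF}(s_J)\le4n+2|J|\le5n-3$.

Each $s_J$ is reachable through states of the same form. So GBFS expands all these $2^{\Omega(n)}$ states before any state of value at least $5n-2$.

*Logistics.* Three cities consist of the airports $a_1$, $a_2$, and $o$. There are $n$ further cities with two locations each, and every city has one truck. For $i=1,2$, airplane $v_i$ starts at $a_i$, package $p_i$ must travel from $a_i$ to $o$, and package $q_i$ must travel from $o$ to $a_i$.

While neither $q_i$ has been loaded into an airplane, the relaxed plan has at least two moves. Indeed, either one airplane serves three airports, or two airplanes serve two each.

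By Lemma 3, $I$ has value 10, with eight loads and unloads and two moves. Loading $p_i$ into $v_i$ gives 9, and all other successors have value at least 10. From either state of value 9, loading the other $p_i$ into its airplane gives a state $s^*$ of value 8, and all other successors have value at least 9. So GBFS expands $s^*$ third.

Driving the trucks of the $n$ further cities yields $2^n$ variants of $s^*$, all of value 8. Every other action in these states raises the value:

- A load or unload increases the number of loads and unloads needed.
- Flying $v_1$ to $o$ gives it both $q_i$. The moves are then $(v_1,a_1)$, $(v_1,a_2)$, and $(v_2,o)$.
- Flying $v_1$ anywhere else leaves the moves $(v_1,o)$ and $(v_2,o)$, and adds a move to $a_1$.

Flights of $v_2$ are symmetric. Hence GBFS expands all $2^n$ variants. □

## Appendix B. Domain Descriptions

The domains are those of Hoffmann (2005). Static preconditions have level and cost 0, so they do not affect the choice of supporters.

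### B.1 Logistics

Locations are partitioned into cities, each with one airport. A truck moves in one step between any two distinct locations of its city, and an airplane between any two distinct airports. Loading requires the package and the vehicle to be at the same location, and replaces the package's position by the fact that it is in the vehicle. Unloading is the inverse action. Capacity is unlimited. The goal gives locations for some of the packages.

### B.2 Satellite

Each instrument is on board one satellite, supports some modes, and has a set of calibration targets. The operators are as follows, for an instrument $i$ on satellite $\sigma$.

| action | precondition | add | delete |
|---|---|---|---|
| turn from $d$ to $d'\neq d$ | $\sigma$ points at $d$ | $\sigma$ points at $d'$ | $\sigma$ points at $d$ |
| switch on | $\sigma$ has power available | $i$ on | power available, $i$ calibrated |
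| switch off | $i$ on | power available | $i$ on |
| calibrate at target $d$ | $i$ on, $\sigma$ points at $d$ | $i$ calibrated | none |
| take image of $d$ in supported mode $m$ | $i$ on, $i$ calibrated, $\sigma$ points at $d$ | image $(d,m)$ | none |

Initially, each satellite points in one direction and has power available, and no instrument is on or calibrated. The goal consists of images and at most one pointing direction per satellite.
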